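# Adaptive Compressed Hypothesis Testing: Exact Fixed-Length Error Exponents for Gaussian Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed hypothesis testing, each observation is a linear mixture of a fresh realization of $n$ random variables. The best error exponent is known when the sensing vectors are chosen in advance. We determine it when each sensing vector may depend on earlier observations and the number of observations is fixed. For every finite family of nondegenerate Gaussian hypotheses, the exponent is the value at one point of the viscosity solution of a Hamilton–Jacobi equation. We compute this value in closed form for $n$ independent Gaussian variables of common variance $\sigma^2$, of which $k$ have their means shifted by $\delta$. With $M=n-k$, it equals
$$\frac{\delta^2}{\sigma^2}\cdot\frac{2M-1}{4M^2}$$
for $k=1$, and for every $k<n/2$ with $M\ge4$. Without mixing, the adaptive exponent is $(\delta^2/\sigma^2)M/(2(M+1)^2)$ for every $k\le n/2$. An explicit water-filling rule approaches both exponents.

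## I. Introduction

A monitoring system often has to locate a few anomalous random variables before a deadline, while receiving only one number at each time. Cho, Xu and Lai [1], following [2], proposed to let that number be a linear mixture of the variables. They showed that the error exponent of a predetermined sensing schedule is the smallest outer conditional Chernoff information between two hypotheses. For one shifted mean among $n$ independent Gaussian variables of equal variance, they found the best schedule. With $\rho=\delta^2/\sigma^2$, its exponent is $\rho/(4(n-1))$, compared with $\rho/(4n)$ for separate observations.

Since the observations arrive one at a time, the sensing vectors can also be chosen from the data. This paper finds the best exponent over all such strategies.

The question belongs to controlled sensing, which began with Chernoff's work on sequential experiments [3]. For two hypotheses and a fixed sample size, adaptation does not improve the exponent [4]. For more hypotheses it can. Nitinawarat, Atia and Veeravalli [5] showed this and gave upper and lower bounds that do not meet in general; see also [6]. The fixed-horizon results of [7] allow an inconclusive decision, and [8] designs adaptive mixtures for correlated variables by comparing two leading hypotheses. In best-arm identification, Komiyama, Tsuchiya and Honda [9] express an optimal fixed-budget rate as a limit of games with more and more batches. Adaptive compressed sensing has bounds that agree up to constant factors [10], [11]. For one anomaly and separate observations with symmetric laws, Castañón [12] identified optimal search rules. The closest exact exponents that we know concern zero-rate communication with feedback [13], [14]. There the constraint applies to each message separately, whereas a sensing vector divides one budget among all variables.

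Our contribution has three parts. First, we characterize the adaptive exponent for any finite family of nondegenerate Gaussian hypotheses, allowing correlations and unequal covariances. The characterization is a Hamilton–Jacobi equation, and we supplement it with explicit bounds that differ by at most a factor of two. Second, we give a sensing rule based on capped water-filling. Third, we evaluate the exponent for independent variables with shifted means, with the following results for $M=n-k$.

| | Separate observations | Mixed observations |
|---|---|---|
| Predetermined ([1] for $k=1$) | $\dfrac{\rho}{4n}$ | $\dfrac{\rho}{4(n-1)}$ |
| Adaptive (this paper) | $\dfrac{\rho M}{2(M+1)^2}$ | $\dfrac{\rho(2M-1)}{4M^2}$ |

The table assumes $k\le n/2$. Its last entry further assumes that $k=1$, or that $k<n/2$ and $M\ge4$. For $k=1$ we also solve the problem with several mixtures per realization.

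Our general argument adapts Blackwell's approachability strategy [15] and the extremal aiming method of Krasovskii and Subbotin [16] to likelihoods. The link between finite-horizon vector games and differential games is due to Vieille [17].

Section II states the model. Section III gives the general characterization and the algorithm, and Section IV applies them to two examples. Section V derives the closed forms, and Section VI concludes.

**Notations:** We write $x_{(1)}\le x_{(2)}\le\cdots$ for the ordered entries of a vector $x$. The vector $\mathbf 1_K$ is the indicator of a set $K$, $\mathbf 1$ is the all-ones vector, and $e_i$ is a coordinate vector. The probability simplex in $\mathbb R^l$ is $\mathcal P$. Relative entropy is $D(\cdot\|\cdot)$, and logarithms are natural.

## II. Mathematical Models

There are $l\ge2$ equally likely hypotheses. Under hypothesis $v$, the vectors $X^1,X^2,\ldots\in\mathbb R^n$ are independent with a known law $\mathcal N(\mu_v,\Sigma_v)$, where $\Sigma_v\succ0$. At time $t$ we observe
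$$Y^t=\langle a^t,X^t\rangle,\qquad a^t\in\mathcal A .$$
Here $\mathcal A$ is a nonempty compact set of unit vectors, and $a^t$ is a measurable function of $Y^1,\ldots,Y^{t-1}$. *Mixed observations* correspond to the whole unit sphere, and *separate observations* to $\mathcal A=\{e_1,\ldots,e_n\}$. We write $f_{v,a}$ for the density of an observation under hypothesis $v$ and sensing vector $a$.

A decision is required after $m$ observations. Let $P_e(m)$ be the infimum of the error probability over all sensing and decision rules. Randomization cannot lower it. We seek
$$E=\lim_{m\to\infty}-\frac1m\log P_e(m),$$
with the hypotheses held fixed. The existence of this limit is part of Theorem III.3.

## III. Adaptive Compressed Hypothesis Testing

### A. The Optimal Error Exponent

Define the scores and the terminal payoff by
$$S_v^t=-\sum_{j\le t}\log f_{v,a^j}(y^j),\qquad g(x)=x_{(2)}.$$
For a given sensing rule, maximum likelihood is the best decision rule. Its error probability is
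$$\mathbb P_{err}=\frac1l\int\Big(\sum_v e^{-S_v^m}-\max_v e^{-S_v^m}\Big)\,dy^1\cdots dy^m .$$
Consequently,
$$\frac1l\int e^{-g(S^m)}dy\ \le\ \mathbb P_{err}\ \le\ \int e^{-g(S^m)}dy. \tag{3.1}$$

The next definition uses the classical Hellinger transform of several densities.

**Definition III.1.** For $p\in\mathcal P$, let
$$H_a(p)=-\log\int\prod_v f_{v,a}(y)^{p_v}\,dy,\qquad H(p)=\max_{a\in\mathcal A}H_a(p).$$

Both functions are continuous and nonnegative. Moreover,
$$H_a(p)=\min_q\sum_vp_vD(q\|f_{v,a}), \tag{3.2}$$
and the minimizer is the Gaussian density proportional to $\prod_v f_{v,a}^{p_v}$.

Extend $H$ to $\mathbb R^l$ by composing it with the Euclidean projection onto $\mathcal P$, and consider
$$\partial_\tau V=H(\nabla_xV),\qquad V(x,0)=g(x). \tag{3.3}$$
A continuous function $U$ is a viscosity *subsolution* if $\partial_\tau\psi\le H(\nabla_x\psi)$ wherever a smooth $\psi$ touches $U$ from above with $\tau>0$. It is a *supersolution* if the reverse inequality holds wherever $\psi$ touches from below. A *solution* is both.

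We use the following standard result [18], [19]. If $H$ is bounded and uniformly continuous and $g$ is Lipschitz, then (3.3) has a solution $V$ that is uniformly continuous on each strip $\mathbb R^l\times[0,T]$. Within this class, a subsolution that starts below a supersolution stays below it. In particular, $V$ is unique.

Call $U$ *admissible* if it is nondecreasing in each $x_v$, satisfies $U(x+c\mathbf 1,\tau)=U(x,\tau)+c$, and is Lipschitz in $\tau$ uniformly in $x$. Comparison gives $g\le V\le g+\tau\max H$. Comparing $V$ with its translates and dilates then shows that $V$ is admissible and that $V(0,m)=mV(0,1)$.

**Lemma III.2.** Let $U$ be admissible and let $\varepsilon>0$. There is a constant $C$, independent of $m$, for which the following hold.

1. If $U$ is a subsolution and $U(\cdot,0)\le g$, then $P_e(m)\le e^{-U(0,m)+\varepsilon m+C}$.
2. If $U$ is a supersolution and $U(\cdot,0)\ge g$, then $P_e(m)\ge e^{-U(0,m)-\varepsilon m-C}$.

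The proof is in the Appendix.

**Theorem III.3.** In the Gaussian model of Section II, the exponent $E$ exists and equals $V(0,1)$.

*Proof.* Apply both parts of Lemma III.2 to $V$, divide the logarithms by $m$, and let $m\to\infty$ and then $\varepsilon\to0$. ∎

### B. A Water-Filling Sensing Rule

Algorithm 1 assigns weights to the hypotheses and chooses the best sensing vector for those weights. The weight of the most likely hypothesis is capped at $\theta$. The rule does not use the horizon $m$, but it does maintain all $l$ scores.

> **Algorithm 1: Capped water-filling**
>
> **Parameters:** $\theta\in(0,1/2]$ and $\eta>0$. At each time:
>
> 1. Set $x=\eta S$, where $S$ is the current score vector, and choose $u\in\arg\min_v x_v$.
> 2. Set $p_u=\min\{\theta,(w-x_u)_+\}$ and $p_v=(w-x_v)_+$ for $v\ne u$. Choose $w$ so that $\sum_vp_v=1$.
> 3. Observe with a vector $a$ maximizing $H_a(p)$, and update $S$.
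>
> **Result:** A hypothesis with the smallest final score.

Define
$$\mathcal Z_\theta=\{p\in\mathcal P:\ p_v=\theta\text{ for some }v\}\ \cup\ \{p\in\mathcal P:\ \max_vp_v\le\theta\}.$$
In particular, $\mathcal Z_{1/2}=\{p\in\mathcal P:\max_vp_v\le1/2\}$.

**Theorem III.4.** For every $\varepsilon>0$ and all sufficiently small $\eta$, Algorithm 1 has error exponent at least $\min_{\mathcal Z_\theta}H-\varepsilon$. Hence $E\ge\min_{\mathcal Z_\theta}H$.

*Proof.* Put
$$\Phi(x)=\theta x_{(1)}+(1-\theta)x_{(2)},\qquad U(x,\tau)=\Phi(x)+\tau\min_{\mathcal Z_\theta}H .$$
Then $U$ is admissible and $\Phi\le g$. Let $p$ be the gradient of a smooth function touching $\Phi$ from above at $x$. Admissibility gives $p\in\mathcal P$.

If $x$ has a unique smallest entry $x_u$, then $\Phi$ is locally linear in $x_u$ with slope $\theta$, so $p_u=\theta$. Otherwise, lowering one of the smallest entries by $h$ lowers $\Phi$ by $\theta h$, so the weight of that entry is at most $\theta$. The larger entries do not affect $\Phi$ locally and have weight zero. In both cases $p\in\mathcal Z_\theta$. Thus $U$ is a subsolution, and Lemma III.2 applies.

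It remains to identify the strategy constructed in the Appendix. After scaling by $\eta$, it uses $p=z-x$, where $x=\eta S$ and $z$ maximizes $\Phi(z)-\|z-x\|^2/2$. Order $x$ increasingly. By symmetry, some maximizer has the same order, and it is the projection of $x+(\theta,1-\theta,0,\ldots,0)$ onto the cone $z_1\le\cdots\le z_l$. Pooling adjacent violators gives $z_1=\min\{x_1+\theta,w\}$ and $z_v=\max\{x_v,w\}$ for $v\ge2$. This is Step 2. ∎

### C. Upper Bounds on the Error Exponent

For explicit converses, it is enough to construct data that keep two hypotheses plausible.

**Lemma III.5.** Suppose that densities $q_t$, taken from a fixed compact family of nondegenerate Gaussians, can be chosen as measurable functions of $a^1,\ldots,a^t$ so that, for every sequence of sensing vectors, at least two hypotheses $v$ satisfy
$$\sum_{t\le m}D(q_t\|f_{v,a^t})\le B_m .$$
Then $P_e(m)\ge\exp(-B_m-O(\sqrt m))$.

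*Proof.* Fix a sensing rule. Let $\mathbb Q$ be the law under which $Y^t$ has conditional density $q_t$, and set $T_v=\sum_t\log(q_t/f_{v,a^t})(Y^t)$. Under $\mathbb Q$, the difference $T_v-\sum_tD(q_t\|f_{v,a^t})$ is a sum of martingale differences with bounded variances. Hence $\mathbb E_{\mathbb Q}\,g(T)\le B_m+O(\sqrt m)$, uniformly over sensing rules. Jensen's inequality gives
$$\int e^{-g(S^m)}dy=\mathbb E_{\mathbb Q}\,e^{-g(T)}\ge e^{-\mathbb E_{\mathbb Q}g(T)},$$
and (3.1) completes the proof. ∎

**Theorem III.6.** For every $p\in\mathcal P$ other than a vertex, $E\le H(p)/(1-\max_vp_v)$. In particular,
$$\min_{\mathcal Z_{1/2}}H\ \le\ E\ \le\ 2\min_{\mathcal Z_{1/2}}H .$$

*Proof.* Take $q_t$ to be the minimizer in (3.2). The accumulated divergences $d_v\ge0$ satisfy
$$(1-\max_vp_v)\,d_{(2)}\le\sum_vp_vd_v\le mH(p).$$
Apply Lemma III.5 for the upper bounds and Theorem III.4 for the lower bound. ∎

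## IV. Examples of Adaptive Compressed Hypothesis Testing

### A. Example 1: Correlated Variables

Let $Z_0=0$ and let $Z_1,\ldots,Z_n$ be independent standard Gaussians. Under hypothesis $v\in\{1,\ldots,n\}$, let $X_i=Z_i-Z_{i-1}+\mathbf 1\{i=v\}$. The partial sums
$$X_1+\cdots+X_i=Z_i+\mathbf 1\{v\le i\}$$
are then independent with unit variance.

In these coordinates, hypotheses $v$ and $v+1$ differ only in coordinate $v$. A predetermined schedule gives one of the first $n-1$ coordinates an average squared weight of at most $1/(n-1)$. Its exponent is therefore at most $1/(8(n-1))$.

On the other hand, every $p\in\mathcal Z_{1/2}$ has a cumulative sum $F\in[1/4,3/4]$. Observing the corresponding partial sum gives $H(p)\ge F(1-F)/2$, so $E\ge3/32$ for every $n$. With correlation, the gain from adaptation can thus grow linearly in $n$.

### B. Example 2: One Anomaly with a Different Mean and Variance

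Let the variables be independent. One has law $\mathcal N(\mu,\sigma^2)\ne\mathcal N(0,1)$ and the others are standard Gaussians. Define
$$\psi(t)=D\big(\mathcal N(0,1)\,\big\|\,\mathcal N(\mu\sqrt t,\,1+(\sigma^2-1)t)\big),\qquad \Gamma=\sup\sum_i\psi(t_i),$$
where the supremum is over finite probability vectors $(t_i)$. It is finite because $\psi(t)=O(t)$.

**Proposition IV.1.** In this model, as $n\to\infty$, $nE\to\Gamma$ for mixed observations and $nE\to\psi(1)$ for separate observations.

*Proof.* Take $q=\mathcal N(0,1)$ and uniform $p$ in (3.2). Theorem III.6 gives $E\le\Gamma/(n-1)$.

For the lower bound, fix $t_1,\ldots,t_s$ and take $p\in\mathcal Z_{1/2}$ in decreasing order. Let $b>0$ be the Bhattacharyya distance between the two laws, and put $C=\Gamma/(2b)$. If $p_1\ge C/n$, concavity in $p_1$ gives $H_{e_1}(p)\ge2bp_1\ge\Gamma/n$. Otherwise,
$$(1-sC/n)/n\le p_i\le C/n\qquad(i\le s).$$
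For $a=(\sqrt{t_1},\ldots,\sqrt{t_s},0,\ldots,0)$, the quantity $H_a(p)$ is a smooth function of $(p_1,\ldots,p_s)$ that does not depend on $n$. Its expansion at zero is $\sum_ip_i\psi(t_i)+O(n^{-2})$. Theorem III.4 now gives $\liminf nE\ge\sum_i\psi(t_i)$. For separate observations, repeat the proof with $s=1$ and with $\psi(1)$ in place of $\Gamma$. ∎

If $\sigma\le1$, then $\psi$ is convex and $\Gamma=\psi(1)$, so mixing has no first-order benefit. If $\mu=0$ and $\sigma^2=s+1$ for an integer $s\ge1$, equal weights on $s$ variables give $\Gamma\ge\frac s2(\log2-\frac12)$. Since $\psi(1)\le\frac12\log(s+1)$, the benefit of mixing is then unbounded in $s$.

## V. Characterization of Optimal Adaptive Sensing for Shifted Means

We now take independent variables of common variance. An unknown set $K$ of $k$ variables has its means shifted by a known amount. After normalization,
$$X\sim\mathcal N(\sqrt\rho\,\mathbf 1_K,\ I).$$
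By complementation we may assume $1\le k\le n/2$. Put $M=n-k$.

A weight vector $p$ is now the law of a random $k$-set $K$. Completing the square gives
$$H_a(p)=\frac\rho2\operatorname{Var}_p\langle a,\mathbf 1_K\rangle. \tag{5.1}$$
For mixed observations, therefore, $H(p)=\frac\rho2\lambda_{\max}(\operatorname{Cov}_p\mathbf 1_K)$, and Algorithm 1 observes along a principal eigenvector.

For comparison, a predetermined schedule with $W=\mathbb E[aa^T]$ has exponent $\frac\rho8\min d^TWd$, where $d$ ranges over differences of distinct indicators [1]. Averaging over $d=e_i-e_j$ and using $\operatorname{tr}W=1$ bounds this by $\rho/(4(n-1))$, or by $\rho/(4n)$ for diagonal $W$. The choices $W=(I-\mathbf 1\mathbf 1^T/n)/(n-1)$ and $W=I/n$ attain these bounds.

### A. Mixed Observations

**Theorem V.1.** Suppose that $k=1$, or that $k<n/2$ and $M\ge4$. Then the adaptive exponent with mixed observations is
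$$E=\rho\,\frac{2M-1}{4M^2}.$$
Algorithm 1 with $\theta=1/(2M)$ approaches it as $\eta\to0$. The right side is an upper bound on $E$ for every $k\le n/2$.

Throughout this subsection, let
$$\theta=\frac1{2M},\qquad \lambda=2\theta(1-\theta)=\frac{1-\theta}{M}.$$
The claimed exponent is $\rho\lambda/2$. We first prove two covariance inequalities.

**Lemma V.2.** Let $L\ge2$ and $0<\gamma<1/4$. Let $z\in\{0,1\}^L$ be random, with $\mathbb Ez_i\le1/2$ for all $i$ and $\operatorname{Cov}z\prec\gamma I$. Then $N=\sum_iz_i$ satisfies
$$\mathbb E[N(L-N)]<L(L-1)\gamma .$$

*Proof.* Let $G=\gamma I-\operatorname{Cov}z\succ0$, and let $\alpha<1/2$ solve $\alpha(1-\alpha)=\gamma$. With $u_i=\mathbb Ez_i$,
$$G_{ii}=(\alpha-u_i)(1-\alpha-u_i),$$
so $u_i<\alpha$. On $[0,\alpha]$, the square root of this product is concave, being the geometric mean of two nonnegative affine functions. Positive definiteness and Jensen's inequality give
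$$L\gamma-\operatorname{Var}N=\mathbf 1^TG\mathbf 1<\Big(\sum_i\sqrt{G_{ii}}\Big)^2\le L^2\gamma-L\,\mathbb EN+(\mathbb EN)^2 .$$
Rearranging proves the claim. ∎

**Lemma V.3.** Under the assumptions of Theorem V.1, every $p\in\mathcal Z_\theta$ satisfies $\lambda_{\max}(\operatorname{Cov}_p\mathbf 1_K)\ge\lambda$.

*Proof.* Suppose that $\operatorname{Cov}_p\mathbf 1_K\prec\lambda I$.

*Case 1: $k<M$ and $M\ge4$.* Here $\lambda\le7/32<2/9$. Each marginal $x_i=\mathbb P(i\in K)$ satisfies $x_i(1-x_i)<\lambda$, so it is below $1/3$ or above $2/3$. We claim that for every $k$-set $C$,
$$p(C)\le\theta\quad\Longrightarrow\quad x_i<\tfrac13\ \text{ and }\ x_j>\tfrac23\ \text{ for some }i\in C,\ j\notin C. \tag{5.2}$$

Let $N=|K\setminus C|=|C\setminus K|$. We have $0\le N\le k\le M-1$, and $N\ge1$ with probability at least $1-\theta$. Thus
$$\mathbb E[N(M-N)]\ge(1-\theta)(M-1)=M(M-1)\lambda. \tag{5.3}$$
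If $x_j\le1/2$ for all $j\notin C$, then (5.3) contradicts Lemma V.2 for the $M$ indicators $\mathbf 1\{j\in K\}$, $j\notin C$. If $x_i\ge1/2$ for all $i\in C$, it contradicts Lemma V.2 for the indicators $\mathbf 1\{i\notin K\}$, $i\in C$, padded with zeros to length $M$. This proves (5.2).

A set consisting of $k$ indices with the largest marginals cannot satisfy the conclusion of (5.2), so its mass exceeds $\theta$. Since $p\in\mathcal Z_\theta$, some set $C$ must therefore have mass exactly $\theta$. Take $i,j$ from (5.2) for this set, and put
$$Z=\mathbf 1\{i\in K\}+\mathbf 1\{j\notin K\}.$$
Then $\mathbb P(Z=2)\ge\theta$ and $2\theta\le\mathbb EZ<2/3<1-2\theta$. It follows that
$$\operatorname{Var}Z=\mathbb EZ\,(1-\mathbb EZ)+2\,\mathbb P(Z=2)\ge2\theta(1-2\theta)+2\theta=2\lambda .$$
But $Z=1+\langle e_i-e_j,\mathbf 1_K\rangle$, so our assumption gives $\operatorname{Var}Z<2\lambda$. This is a contradiction.

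*Case 2: $k=1$.* If $M=1$, then $p=(1/2,1/2)$ and the largest eigenvalue is $1/2=\lambda$. If $M\ge2$, then $(M+1)\theta<1$, so some entry of $p$ equals $\theta$. Write $p=(\theta,(1-\theta)u)$, where $u$ is a probability vector of length $M$.

Take the Schur complement of the first entry in $\lambda I-\operatorname{diag}p+pp^T\succ0$, and divide by $1-\theta$. This gives
$$G=\frac IM-\operatorname{diag}u+\Big(1-\frac1M\Big)uu^T\succ0 .$$
Its diagonal entries are $(1-u_j)(1-(M-1)u_j)/M$, so both factors are positive. By the Cauchy–Schwarz inequality,
$$\frac{M-1}M=\mathbf 1^TG\mathbf 1<\Big(\sum_j\sqrt{G_{jj}}\Big)^2\le\frac1M\sum_j(1-u_j)\sum_j\big(1-(M-1)u_j\big)=\frac{M-1}M,$$
which is again a contradiction. ∎

*Proof of Theorem V.1.* Achievability follows from Theorem III.4, equation (5.1) and Lemma V.3.

For the converse, fix a set $K_0$ of size $k-1$. Consider the $M+1$ hypotheses $K_0\cup\{v\}$, $v\notin K_0$, which we call *candidates*. In Lemma III.5, take
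$$q_t=\mathcal N\big(\sqrt\rho\,(\langle a^t,\mathbf 1_{K_0}\rangle+y_t),\,1\big).$$
The accumulated divergence of candidate $v$ is $\rho c_v/2$, where $c_v=\sum_t(y_t-a_v^t)^2$ is its *cost*. Put $B=\lambda m$. It suffices to keep two costs at most $B+1$.

Let $\beta=\theta^2/(1-\theta)^2$. Choose $y_t=0$ until the first time $T\in\{0,\ldots,m\}$ at which
$$B-c_{(2)}\le\beta\,(B-c_{(1)}). \tag{5.4}$$
If no such time exists, then $\beta<1$ and the final costs satisfy $B-c_{(2)}>\beta(B-c_{(2)})$. In that case $c_{(2)}<B$ and we are done.

Otherwise, let $u$ and $v$ be the candidates with the smallest and second smallest costs at time $T$, and put $b=B-c_u$. Each step raises the sum of the costs by at most one. Hence
$$T\ge c_u+Mc_v\ge(M+1)B-(1+M\beta)b. \tag{5.5}$$
Because $T$ is the first time at which (5.4) holds, we also have
$$c_v\le B-\beta b+1. \tag{5.6}$$

Write $m=(M+\varphi)B$, where $\varphi=1/(2(1-\theta))\le1$. Since $b\le B$, (5.5) gives
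$$m-T\le(\varphi-1)B+(1+M\beta)b\le(\varphi+M\beta)b=\frac{b}{2(1-\theta)^2}. \tag{5.7}$$

After time $T$, choose $y_t=\theta a_u^t+(1-\theta)a_v^t$. Since $(a_u^t-a_v^t)^2\le2$, the remaining cost of $u$ is at most $2(1-\theta)^2(m-T)\le b$. The remaining cost of $v$ is at most $2\theta^2(m-T)\le\beta b$. By (5.6), both final costs are at most $B+1$. Lemma III.5 gives $E\le\rho\lambda/2$. ∎

For $k=1$, adaptation thus multiplies the optimal exponent of [1] by exactly $2-1/(n-1)$. The small cap matters in the proof. The set $\mathcal Z_{1/2}$ contains the uniform law on the candidates, where $H=\rho/(2(M+1))$, and this is strictly below the optimal exponent when $M\ge2$.

Some restriction at $k=n/2$ is necessary. For $(n,k)=(4,2)$, the six vectors $\mathbf 1_K-\mathbf 1/2$ form an orthonormal triple and its negatives. Centering $q_t$ at $\sqrt\rho\,\langle a^t,\mathbf 1/2\rangle$ leaves two complementary sets with cost at most $m/3$. Hence $E\le\rho/6$, which is less than the value $3\rho/16$ of the formula.

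### B. Separate Observations

**Theorem V.4.** For every $k\le n/2$, the adaptive exponent with separate observations is
$$E=\frac{\rho M}{2(M+1)^2}.$$
Algorithm 1 with $\theta=1/(M+1)$ approaches it as $\eta\to0$.

*Proof.* Let $\theta=1/(M+1)$, so that the claimed value is $\rho\theta(1-\theta)/2$. By (5.1), achievability follows if every $p\in\mathcal Z_\theta$ has a marginal $x_i\in[\theta,1-\theta]$. Suppose that none does, and let $C=\{i:x_i>1-\theta\}$.

- If $|C|=k-j$ with $j\ge1$, then $j\le\mathbb E|K\setminus C|<(M+j)\theta\le j$.
- If $|C|=k+j$ with $j\ge1$, then $j\le\mathbb E|C\setminus K|<(k+j)\theta\le j$.
- If $|C|=k$, then $p(C)>1-k\theta\ge\theta$, while every other set has mass below $\theta$. Thus $p\notin\mathcal Z_\theta$.

Each case is impossible.

For the converse, use the candidates and costs of the preceding proof. Since the exponent exists, we may assume that $\theta m$ is an integer. Give each candidate a quota of $\theta m$ samples, and let $t_v$ be its unused quota. While at least three quotas are positive, choose $y_t=\theta$ when a candidate with positive quota is sampled, and reduce that quota by one. Otherwise choose $y_t=0$. With $B=\theta(1-\theta)m$, every candidate with positive quota satisfies
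$$B-c_v=(1-\theta)^2t_v+\theta^2\sum_{w\ne v}t_w, \tag{5.8}$$
and at most $\sum_wt_w$ observations remain.

If time runs out during this phase, at least two costs are at most $B$. Otherwise, exactly two quotas $t_u,t_v$ eventually remain positive. From then on use
$$y_t=(1-s)a_u^t+sa_v^t,\qquad s=\frac{(1-\theta)t_u+\theta t_v}{t_u+t_v}.$$
The remaining costs are at most $(t_u+t_v)s^2$ and $(t_u+t_v)(1-s)^2$. By convexity, these do not exceed the respective amounts in (5.8). Lemma III.5 completes the proof. ∎

### C. Several Mixtures per Realization

Suppose that we observe $(A^t)^TX^t$, where $A^t$ is any $n\times r$ matrix with orthonormal columns. The proofs in Section III and the Appendix apply unchanged to these vector observations.

**Theorem V.5.** For $k=1$ and $2\le r\le n-1$,
$$E=\rho\min\Big\{\frac r{2n},\frac14\Big\}.$$

*Proof.* Take $p\in\mathcal Z_{1/2}$ in decreasing order, and put $s=\sum_{i\le r}p_i$. The span of $e_1,\ldots,e_r,\mathbf 1$ has dimension $r+1$, and $\mathbf 1$ is in the kernel of $\operatorname{Cov}_p\mathbf 1_K$. Observing the part of this span orthogonal to $\mathbf 1$ gives
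$$\frac{2H(p)}\rho\ge\sum_{i\le r}p_i(1-p_i)+\frac{s(1-s)}{n-r}.$$
The right side is concave on the polytope $0\le(1-s)/(n-r)\le p_i\le1/2$, $i\le r$. At a vertex, zero, one or two of the $p_i$ equal $1/2$, and the others equal $(1-s)/(n-r)$. The respective values are
$$\frac rn,\qquad\frac{n+2r-2}{4(n-1)},\qquad\frac12 .$$
The middle value lies between the other two, so Theorem III.4 gives the lower bound.

For the converse, let $a_v^t$ be row $v$ of $A^t$, and use the costs $\sum_t\|y_t-a_v^t\|^2$. Always choosing the midpoint of two fixed rows gives $E\le\rho/4$.

Next, repeat the converse of Theorem V.1 with $\theta=1/n$ and $B=rm/n$. In the first phase, each cost grows by at most one per step and their sum grows by $r$. Thus (5.6) still holds, and (5.5) holds with $rT$ on the left. It follows that
$$m-T\le\frac b{r(1-\theta)}\le\frac b{2(1-\theta)^2}.$$
This is (5.7), and the rest of that proof gives $E\le\rho r/(2n)$. ∎

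Observing the whole vector gives exponent $\rho/4$. For one anomaly and $n\ge3$, therefore, $\lceil n/2\rceil$ adaptive mixtures per realization attain the full exponent. A predetermined schedule needs $n-1$, since the averaging argument above bounds its exponent by $\rho r/(4(n-1))$.

## VI. Conclusion

We characterized the fixed-length adaptive error exponent for finite families of nondegenerate Gaussian hypotheses, and computed it for independent variables with shifted means and a common variance. In the range of Theorem V.1, mixing strictly improves the adaptive exponent. For fixed $k$ and large $n$, its relative benefit vanishes, while adaptation asymptotically doubles the exponent. Example 2 shows that mixing can remain very valuable when the variances differ.

With one mixture per realization, closed forms are still missing for $n=2k\ge4$ and for $(n,k)=(5,2)$. In those cases Theorem III.3 applies, and the exponent lies between the values in Theorems V.4 and V.1. It also remains open whether the optimal exponent can be attained with computation polynomial in both $n$ and $k$.

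## References

[1] M. Cho, W. Xu and L. Lai, "Compressed hypothesis testing: To mix or not to mix?" arXiv:1609.07528.

[2] W. Xu and L. Lai, "Compressed hypothesis testing: To mix or not to mix?" arXiv:1208.2311.

[3] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[4] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] S. Nitinawarat, G. K. Atia and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] M. Naghshvar and T. Javidi, "Sequentiality and adaptivity gains in active hypothesis testing," *IEEE J. Sel. Topics Signal Process.*, vol. 7, 2013.

[7] D. Kartik, A. Nayyar and U. Mitra, "Fixed-horizon active hypothesis testing," arXiv:1911.06912.

[8] Z. Yang and Y. Xing, "Active hypothesis testing for correlated combinatorial anomaly detection," arXiv:2601.17430.

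[9] J. Komiyama, T. Tsuchiya and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," *NeurIPS*, 2022.

[10] E. Arias-Castro, E. J. Candès and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] D. A. Castañón, "Optimal search strategies in dynamic hypothesis testing," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, 1995.

[13] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[14] M. S. Pinsker, "The probability of error in block transmission in a memoryless Gaussian channel with feedback," *Probl. Inf. Transm.*, vol. 4, 1968.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

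[17] N. Vieille, "Weak approachability," *Math. Oper. Res.*, vol. 17, 1992.

[18] H. Ishii, "Uniqueness of unbounded viscosity solution of Hamilton–Jacobi equations," *Indiana Univ. Math. J.*, vol. 33, 1984.

[19] M. G. Crandall and P.-L. Lions, "On existence and uniqueness of solutions of Hamilton–Jacobi equations," *Nonlinear Anal.*, vol. 10, 1986.

## Appendix: Proof of Lemma III.2

We may assume $\varepsilon\le1$. Let $L$ be a Lipschitz constant of $U$ in $\tau$, and set $U(x,\tau)=U(x,0)$ for $\tau<0$. Admissibility makes $U$ 1-Lipschitz in $x$. It also forces the $x$-gradient of every smooth function touching $U$ to lie in $\mathcal P$.

By compactness of $\mathcal A$, we can choose $R$ so that
$$e^L\sum_v\int_{|y|>R}f_{v,a}(y)\,dy\le\varepsilon/4\qquad\text{for all }a\in\mathcal A. \tag{A.1}$$
For $p\in\mathcal P$, put $\Delta_v=-\log f_{v,a}(y)$ and $h=\Delta-\langle p,\Delta\rangle\mathbf 1$, so that $\langle p,h\rangle=0$. On $|y|\le R$, the vector $h$ is bounded uniformly in $a$ and $p$. Take any $\eta>0$ small enough that $\eta(\|h\|^2+1)/2\le\varepsilon/4$ there, and let $\tau_0=L/\eta$.

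*Part 1.* Define
$$W(x,\tau)=\max_{z,s}\Big\{U(z,s)-\frac\eta2\big(\|z-x\|^2+(s-\tau)^2\big)\Big\}.$$
This function is admissible with the same $L$, and $|W-U|\le(1+L^2)/(2\eta)$.

At a maximizer $(z,s)$, a quadratic with gradient $(p,\xi)=\eta(z-x,s-\tau)$ touches $U$ from above. Thus $p\in\mathcal P$ and $|\xi|\le L$. If $\tau>\tau_0$, then $s>0$, and the subsolution property gives $\xi\le H(p)$. Using the same $(z,s)$ at the point $(x+h,\tau-1)$ gives
$$W(x+\Delta,\tau-1)\ge W(x,\tau)+\langle p,\Delta\rangle-\xi-\frac\eta2(\|h\|^2+1). \tag{A.2}$$
Admissibility also gives
$$W(x+\Delta,\tau-1)\ge W(x,\tau)+\min_v\Delta_v-L. \tag{A.3}$$

Choose $a$ with $H_a(p)=H(p)$. Use (A.2) on $|y|\le R$, and use (A.3) and (A.1) elsewhere. Then
$$\int e^{W(x,\tau)-W(x+\Delta,\tau-1)}dy\le e^{\varepsilon/4}e^{\xi-H(p)}+\varepsilon/4\le e^{\varepsilon}.$$
All maximizers can be selected measurably, since the objectives are continuous and the maximizers lie in locally bounded sets.

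Apply this rule at time $t+1$ with $x=S^t$ and $\tau=m-t+\tau_0$. Integrating successively over $y^m,\ldots,y^1$ gives
$$\int e^{-W(S^m,\tau_0)}dy\le e^{-W(0,m+\tau_0)+\varepsilon m}.$$
Since $W(\cdot,\tau_0)\le g+O(1)$ and $W(0,m+\tau_0)=U(0,m)+O(1)$, Part 1 follows from (3.1).

*Part 2.* Define instead
$$W(x,\tau)=\min_{z,s}\Big\{U(z,s)+\frac\eta2\big(\|z-x\|^2+(s-\tau)^2\big)\Big\}.$$
Again $W$ is admissible and $W-U$ is bounded. At a minimizer, a quadratic with gradient $(p,\xi)=\eta(x-z,\tau-s)$ touches $U$ from below. For $\tau>\tau_0$, we obtain $p\in\mathcal P$, $H(p)\le\xi\le L$, and
$$W(x+\Delta,\tau-1)\le W(x,\tau)+\langle p,\Delta\rangle-\xi+\frac\eta2(\|h\|^2+1).$$

Restrict the integral to $|y|\le R$, and use $\prod_vf_{v,a}^{p_v}\le\sum_vf_{v,a}$ together with (A.1). For every $a\in\mathcal A$,
$$\int e^{W(x,\tau)-W(x+\Delta,\tau-1)}dy\ge e^{-\varepsilon/4}\big(e^{\xi-H_a(p)}-\varepsilon/4\big)\ge e^{-\varepsilon}.$$
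Every sensing rule therefore satisfies
$$\int e^{-W(S^m,\tau_0)}dy\ge e^{-W(0,m+\tau_0)-\varepsilon m}.$$
Now $W(\cdot,\tau_0)\ge g-O(1)$ and $W(0,m+\tau_0)=U(0,m)+O(1)$, so (3.1) proves Part 2. ∎
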